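# The Value of Feedback and Memory in State-aware Real-time Tracking of Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with a sampling budget sends the current state of a finite irreducible Markov source over a memoryless erasure channel, and the receiver acts on the last state it received. The cost of an actuation error depends only on the source state, and the utility of a policy is the average cost it avoids. We determine, up to absolute constants, the largest factor by which acknowledgments can increase the optimal utility. With at most $N$ states, success probabilities at least $s$, and costs within a ratio $W$ of each other, this factor is of order
$$\min\{s^{-1/2},\ \Lambda(W/s),\ \Lambda(N)\},\qquad \Lambda(x)\sim\frac{\ln x}{\ln\ln x}.$$
The upper bound is achieved by the state-aware randomized stationary policy, which uses neither feedback nor memory. The lower bound holds against all feedback-free policies. We also prove that, on every instance of the model, the best state-aware randomized stationary policy obtains a constant fraction of the utility of the best feedback-free policy with unlimited memory. The fraction we prove is small, but it does not depend on the source, the channel, the costs, or the budget.

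## I. Introduction

When a remote actuator follows the last update it received, every delivered packet overwrites the previous one. Sending a sample can therefore be harmful, since it may displace a more important state to which the source is about to return. A transmitter that receives acknowledgments (ACKs) knows what it would displace. A transmitter without them can only infer this from its past attempts.

Salimnejad, Kountouris, and Pappas [1] proposed a simple way to deal with this effect. Their *state-aware randomized stationary* policy samples each source state with its own fixed probability. For two-state sources, they optimized it, showed that it can be best never to sample one of the states, and found that it can outperform a semantics-aware policy that relies on ACKs. This raises two questions. How much can be lost by removing the feedback link? Once it is removed, how much can be lost by also ignoring the past? We answer both, up to absolute constants, for finite irreducible sources whose error costs depend only on the source state.

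### A. Related work

The cost of actuation error was introduced in [2]. The works [1], [3]–[5] evaluate and optimize particular families of policies for binary, symmetric, or birth-death sources, and [6] surveys the area. With ideal ACKs, the optimization is a constrained Markov decision process [7], [8]. Structural results for jointly optimal transmission and estimation with feedback are given in [9].

Without reliable ACKs, the problem is partially observed. For linear Gaussian sources, optimal strategies are studied in [10], [11], and the transmitter's belief is described in [12]. For finite sources, [13] gives conditions under which the receiver's actions, if the transmitter observes them, can replace ACKs. It also notes that the general problem with a missing backward channel is unsolved. To our knowledge, no earlier work determines the worst-case value of ACKs over all finite sources, or compares a memoryless policy with the feedback-free optimum uniformly over such sources.

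Several of our tools are borrowed. Occupation measures [15], killed chains, and time reversal [16] are standard. Comparing a dynamic policy with the static policy that has the same average rates is the approach of [14] for reusable resources. Our rounding steps adapt the random thresholds of [17] and the idea of sampling and then removing conflicts [18].

### B. Contributions

All results concern the model of Section II and ratios of utilities.

1. We show that ACKs can increase the optimal utility by a factor of order $\min\{s^{-1/2},\Lambda(W/s),\Lambda(N)\}$, and by no more. This holds simultaneously in the three parameters.
2. We construct state-aware randomized stationary policies that attain this guarantee. In particular, the best of them is always within a factor $33+6/\sqrt{s}$ of the best policy with ACKs.
3. We prove that, on each instance, the best state-aware randomized stationary policy is within an absolute constant factor of the best feedback-free policy, for arbitrary state-dependent success probabilities.

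## II. System Model

The source $X(t)$, $t\ge1$, is a stationary irreducible Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and stationary distribution $\pi$. After observing $X(t)$, the transmitter chooses $\alpha(t)\in\{0,1\}$. If $\alpha(t)=1$, it attempts to send $X(t)$. An attempt in state $i$ is delivered with probability $s_i\in(0,1]$, independently of everything else. Failed samples are discarded.

The receiver sets $\hat X(t)=X(t)$ upon a delivery, and $\hat X(t)=\hat X(t-1)$ otherwise. Initially it holds no state.

An error while the source is in state $i$ costs $w_i>0$. In the notation of [1], $C_{i,j}=w_i$ for $j\neq i$. This covers all positive error costs for a two-state source, and $w\equiv1$ gives the time-averaged reconstruction error. The *utility* of a policy is
$$U=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[w_{X(t)}\mathbb 1\{\hat X(t)=X(t)\}\big].$$
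The average cost of actuation error is $\sum_i\pi_iw_i-U$, so $U$ is the cost avoided. A policy is *feasible* for the budget $\eta\in(0,1]$ if
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\alpha(t)]\le\eta .$$

An *instance* consists of the source, the success probabilities, the costs, and the budget. It has *type* $(s,W,N)$ if $\min_i s_i\ge s$, $\max_iw_i\le W\min_iw_i$, and $|\mathcal X|\le N$.

Measures on $\mathcal X$ are row vectors. Products, quotients, and inequalities between vectors are entrywise. We write $|\mu|=\sum_x\mu(x)$ and $\langle k,\mu\rangle=\sum_xk(x)\mu(x)$, and we set $0\cdot\infty=0$.

## III. Sampling and Transmission Policies

We compare three nested classes of causal policies, all of which may use private randomness.

1. *Feedback (FB):* $\alpha(t)$ may depend on $X(1),\dots,X(t)$ and on the outcomes of all earlier attempts. The semantics-aware policy of [1], [2] is in this class.
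2. *No feedback (NF):* $\alpha(t)$ may depend on $X(1),\dots,X(t)$, but not on the outcomes. The uniform and change-aware policies are in this class.
3. *State-aware randomized stationary (RS):* in state $i$, an attempt is made with a fixed probability $p_i$, independently of the past. We identify the policy with its delivery probabilities $a(i)=s_ip_i\in[0,s_i]$.

The suprema of the utility over the feasible policies of each class satisfy
$$U_{\rm RS}\le U_{\rm NF}\le U_{\rm FB}.$$

## IV. Preliminary Performance Analysis

### A. Utility of the RS Policy

For $k:\mathcal X\to[0,\infty)$, run a copy $(X_n)$ of the source and kill it in each step $n\ge1$ with probability $\min\{1,k(X_n)\}$. Define
$$G^k(x,y)=\mathbb E_x\sum_{n\ge0}\mathbb 1\{X_n=y\}\prod_{i=1}^n\big(1-k(X_i)\big)^+,\qquad g_j(k)=G^k(j,j).$$
These quantities are finite when $k\ne0$. A *loop* from $j$ is the path from $j$ to its first return, with $j$ counted once. The reversed chain has transition matrix $P^*(x,y)=\pi_yP(y,x)/\pi_x$.

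**Lemma 1.**

(i) An RS policy $a$ has utility $U(a)=\sum_jw_j\pi_ja(j)g_j(a)$ and sampling rate $\rho(a)=\sum_j\pi_ja(j)/s_j$.

(ii) A loop from $j$ is killed with probability $1/g_j(k)$, under both $P$ and $P^*$. The function $g_j$ is nonincreasing, and $g_j(k)\ge g_j(k/M)/M$ for every integer $M\ge1$.

(iii) $G^k(x,j)\le g_j(k)$ and $\pi_xG^k(x,j)\le\pi_jg_x(k)$.

(iv) If $\mu,\nu\ge0$ satisfy $\mu\le\mu P+\nu$, and $0\le k\le1$ with $k\ne0$, then $\mu\le(\nu+k\mu)G^k$.

(v) For a randomly chosen RS policy $a$, feasible or not, $\mathbb E\,U(a)\le\big(1+\mathbb E\rho(a)/\eta\big)U_{\rm RS}$.

*Proof.* See Appendix A.

### B. Occupation Measures of Feedback Policies

**Lemma 2.** For every $\varepsilon>0$ there are vectors $\mu_j\ge0$ and numbers $\nu_j>0$, $j\in\mathcal X$, such that
$$\sum_j\mu_j\le\pi,\quad \mu_j\le\mu_jP+\nu_j\mathbb 1_{\{j\}},\quad \nu_j\le\min\{s_j\pi_j,\mu_j(j)\},\quad\sum_j\frac{\nu_j}{s_j}\le\eta, \tag{1}$$
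and $V:=\sum_jw_j\mu_j(j)\ge U_{\rm FB}-\varepsilon$.

*Proof.* See Appendix B.

Here $\mu_j(x)$ represents the frequency of $\{X=x,\hat X=j\}$, and $\nu_j$ the delivery rate of state $j$. We fix such a solution and define
$$h_j=\mu_j/\pi,\qquad V_j=w_j\mu_j(j),\qquad R_j=\mu_j(j)/\nu_j\ge1,\qquad Y_j=w_jR_j .$$
Thus $R_j$ is the number of synced slots per delivery of $j$, and $Y_j$ is the utility per delivery. For $A\subseteq\mathcal X$, let $V(A)=\sum_{j\in A}V_j$ and $h_A=\sum_{j\in A}h_j\le1$. Since $\varepsilon$ is arbitrary, the bounds on $V$ proved below also hold for $U_{\rm FB}$.

## V. The Value of Feedback

For $x\ge1$, let $\Lambda(x)\ge1$ be the solution of $\Lambda^\Lambda=x$. Then $\Lambda(x)\sim\ln x/\ln\ln x$ as $x\to\infty$.

**Theorem 1.** There are absolute constants $c_1,c_2>0$ with the following property. Let $s\in(0,1]$, $W\ge1$, $N\ge2$, and
$$\Gamma=\min\{s^{-1/2},\ \Lambda(W/s),\ \Lambda(N)\}.$$

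(a) Every instance of type $(s,W,N)$ satisfies $U_{\rm FB}\le c_2\Gamma\,U_{\rm RS}$.

(b) Some instance of type $(s,W,N)$, with a reversible source, $s_i\equiv s$, and $\eta=1$, satisfies $U_{\rm FB}\ge c_1\Gamma\,U_{\rm NF}$.

Hence the worst-case values of both $U_{\rm FB}/U_{\rm NF}$ and $U_{\rm FB}/U_{\rm RS}$ are of order $\Gamma$.

**Remark 1.** Unequal importance changes the value of feedback qualitatively. Over sources of any size, and as $s\to0$, ACKs are worth a worst-case factor of order $\ln(1/s)/\ln\ln(1/s)$ when all errors cost the same. With unrestricted state-dependent costs, the factor is of order $s^{-1/2}$.

**Remark 2.** A large gain $\gamma$ from feedback requires both a poor channel, with $s=O(\gamma^{-2})$, and a source with $\gamma^{\Omega(\gamma)}$ states.

Part (a) is proved in Sections V-A and V-B, and part (b) in Section V-C.

### A. Dependence on the Success Probability

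**Lemma 3.** With $\theta_j=\min\{1,s_jR_j\}$, we have $\sum_j\theta_jV_j\le33\,U_{\rm RS}$.

*Proof.* See Appendix C.

Let $S=\{j:s_jR_j<1\}$. Lemma 3 gives
$$V(\mathcal X\setminus S)\le33\,U_{\rm RS},\qquad\sum_{j\in S}R_jV_j\le\frac{33}{s}\,U_{\rm RS}. \tag{2}$$
The RS policy $a(j)=\nu_j/\pi_j$ is feasible by (1). Since $g_j\ge1$, its utility is at least $\sum_jw_j\nu_j=\sum_jV_j/R_j$. The Cauchy–Schwarz inequality then gives $V(S)^2\le(33/s)U_{\rm RS}^2$, and therefore
$$U_{\rm FB}\le\big(33+6/\sqrt s\big)U_{\rm RS}. \tag{3}$$

### B. Dependence on the Number of States and the Cost Ratio

For nonempty $A\subseteq\mathcal X$, let $a^A(j)=\nu_j/\pi_j$ on $A$ and $a^A=0$ elsewhere. This policy is feasible. Writing $u_j^A=w_j\nu_jg_j(a^A)$, we have $\sum_{j\in A}u^A_j\le U_{\rm RS}$. For $j\in A$, Lemma 1(iv) gives
$$\mu_j(j)\le\nu_jg_j(a^A)+\sum_{x\in A}\nu_xh_j(x)G^{a^A}(x,j).$$
Put $v_j=w_j\pi_j$. The two bounds of Lemma 1(iii) turn this into
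$$V_j\le(1+\kappa_j^A)u_j^A,\qquad\text{where }\kappa^A_j=\frac1{\nu_j}\sum_{x\in A}\nu_xh_j(x), \tag{4}$$
$$V_j\le u_j^A+\sum_{x\in A}\frac{v_j}{v_x}h_j(x)u_x^A. \tag{5}$$

The next lemma combines several of these policies into one.

**Lemma 4.** Consider a family of disjoint subsets of $\mathcal X$, called classes, and let $B\ge2$. Call a state $j$ in a class $A$ *heavy* if $h_A(j)\ge1/B$, and write $u_j=u_j^A$. The set $H$ of heavy states satisfies
$$\sum_{j\in H}u_j\le32B^2\,U_{\rm RS}.$$

*Proof.* See Appendix D.

*Number of states.* Sampling only state $j$, at any positive rate, has utility $v_j$. Hence $v_{\max}\le U_{\rm RS}$. Since $V_j\le v_j$, the states with $v_j\le v_{\max}/N$ contribute at most $U_{\rm RS}$ to $V$.

Split the other states into at most $\lceil\log_BN\rceil$ classes, in each of which $v_j$ varies by a factor of at most $B$. Summing (5) over a class $A$ gives
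$$V(A)\le\sum_{x\in A}\big(1+Bh_A(x)\big)u_x\le2U_{\rm RS}+B\sum_{x\in A\cap H}u_x .$$
By Lemma 4,
$$U_{\rm FB}\le\big(1+2\lceil\log_BN\rceil+32B^3\big)U_{\rm RS}. \tag{6}$$

*Cost ratio.* For $j\in S$ we have $w_{\min}\le Y_j<w_{\max}/s$. Split $S$ into at most $D=\lceil\log_B(W/s)\rceil$ classes, in each of which $Y_j$ varies by a factor of at most $B$. For any subset $A$ of a class,
$$\sum_{j\in A}V_j\kappa_j^A=\sum_{x\in A}\nu_x\sum_{j\in A}Y_jh_j(x)\le B\sum_{x\in A}V_xh_A(x). \tag{7}$$

First let $A$ be the set of states of one class that are not heavy. The right side of (7) is then at most $V(A)$. By (4) and Jensen's inequality,
$$U_{\rm RS}\ge\sum_{j\in A}\frac{V_j}{1+\kappa^A_j}\ge\frac{V(A)}2 .$$

Next apply (7) to the whole classes, and write $\kappa_j$ for the resulting values. We get $\sum_{j\in H}V_j(1+\kappa_j)\le2BV$. By (4), Cauchy–Schwarz, and Lemma 4,
$$V(H)\le\Big(2BV\sum_{j\in H}u_j\Big)^{1/2}\le\frac V2+32B^3U_{\rm RS}.$$
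Adding these contributions to the first bound in (2) yields
$$U_{\rm FB}\le\big(66+4D+64B^3\big)U_{\rm RS}. \tag{8}$$

For $B=\max\{2,(\ln x)^{1/4}\}$ we have $\lceil\log_Bx\rceil+B^3=O(\Lambda(x))$. Take $x=N$ in (6) and $x=W/s$ in (8). Together with (3), this proves Theorem 1(a). ∎

### C. Sources for Which Feedback Is Most Valuable

Fix an integer $L\ge8$ and put $n=1/(sL)$. Let $m_1,\dots,m_L$ be positive integers with $m_\ell\le n/(2L)$.

Take a rooted tree of depth $L$ in which every non-leaf node has $L^2$ children. The root carries one source state, of cost $1$. A node at depth $\ell\ge1$ carries $m_\ell$ states, each of cost $m_\ell L^{1-\ell}$.

A random walk moves from the root to a uniformly chosen child. From any other node, it moves to the parent with probability $1/n$. If the node is not a leaf, it moves to a uniformly chosen child with probability $L/n$. Otherwise it stays. In every slot, $X(t)$ is drawn afresh and uniformly from the states of the current node. This source is irreducible, and it is reversible because the walk is on a tree.

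**Lemma 5.** For this source, with $s_i\equiv s$ and $\eta=1$, we have $U_{\rm FB}\ge(L/474)\,U_{\rm NF}$.

*Proof.* See Appendix E.

The reason is as follows. A sample is most useful if nothing overwrites it while the walk explores the subtree of its node. With ACKs, the transmitter can try at all $L$ depths and fall silent only after a delivery. Without ACKs, it must protect failed and successful attempts alike, so it profits from only a bounded number of depths.

To prove Theorem 1(b), set $L=\lfloor\Gamma/3\rfloor$. If $L<8$, the claim follows from $U_{\rm FB}\ge U_{\rm NF}$ for a two-state source with equal costs. Otherwise
$$1/s\ge9L^2,\qquad N\ge L^{3L},\qquad W/s\ge L^{3L}.$$
If $W\ge L^L$, take $m_\ell=1$, which gives the cost ratio $L^{L-1}$. If $W<L^L$, then $1/s\ge L^{2L}$, and we take $m_\ell=L^{\ell-1}$, which makes all costs equal. In both cases $m_\ell\le n/(2L)$, and there are at most $L^{3L}$ states. Since $L\ge\Gamma/4$, Lemma 5 proves the claim with $c_1=1/2000$. ∎

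## VI. The Value of Memory

Theorem 1 shows that RS policies match feedback-free policies, up to constants, in the worst case. The same is true on each individual instance.

**Theorem 2.** There is an absolute constant $C_0$ such that every instance satisfies
$$U_{\rm NF}\le C_0\,U_{\rm RS}.$$

**Remark 3.** The proof gives $C_0=4\cdot10^7$, which we have not tried to optimize. The theorem says that no choice of source, channel, costs, or budget makes the advantage of memory unbounded. By Theorem 1(b), the corresponding statement for feedback is false.

The proof cuts the trajectory of a feedback-free policy into phases. A phase of *level* $m$ earns at most $2^m$, and rebuilding the receiver's content within it takes a bounded expected number of deliveries. Averaging over the phases of each level gives the following lemma. In it, and in Appendices F and G, the subscripts of $\mu$, $\nu$, $V$, and $h$ denote levels.

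**Lemma 6.** For every $\varepsilon>0$ there is a positive number $u\ge U_{\rm NF}-\varepsilon$ with the following property. There are vectors $\mu_m,\nu_m\ge0$ and numbers $\phi_m,V_m\ge0$, indexed by a finite set of integers $m$, such that:

(a) $\sum_m\mu_m\le\pi$, $\ \nu_m(x)\le s_x\mu_m(x)$, and $\sum_{m,x}\nu_m(x)/s_x\le42\eta$.

(b) $|\nu_m|\le3\phi_m$, $\ |(\mu_mP-\mu_m)^+|\le\phi_m$, and $\sum_m2^m\phi_m\le21u$.

(c) $\sum_mV_m\ge u/2$, and for every $m$ and every $k\ge0$,
$$43\sum_jw_j\nu_m(j)g_j(k)\ge V_m-2^m\langle k,\mu_m\rangle .$$

*Proof.* See Appendix F.

Each level defines an RS policy $\nu_m/\mu_m$. Appendix G completes the proof of Theorem 2 by assigning a random region of $\mathcal X$ to each level, with priority for the higher levels.

## VII. Conclusions

For finite irreducible Markov sources, a receiver that holds its last update, and error costs determined by the source state, we found the worst-case value of ACKs up to absolute constants. We also showed that, without ACKs, memory increases the utility by at most a constant factor. In this sense, the policy of [1] is order-optimal among all feedback-free policies.

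The results bound ratios of the avoided cost, and they do not bound ratios of the remaining cost. They do not cover general cost matrices, consecutive error metrics, retransmission of old samples, or other receivers. The best value of $C_0$ remains open.

## Appendix

### A. Proof of Lemma 1

(i) Decompose the event $\{X(t)=\hat X(t)=j\}$ according to the time of the last delivery, and let $t\to\infty$. The formula for the rate is immediate.

(ii) Successive loops are independent, so the number of visits to $j$ while alive is geometric, with mean $g_j(k)$. Reversing a loop preserves its multiset of states, and its probability under $P$ equals that of the reversed loop under $P^*$. Monotonicity is clear. Killing by $k$ can be realized as the union of $M$ suitably coupled killings by $k/M$. A union bound gives $1/g_j(k)\le M/g_j(k/M)$.

(iii) The first bound follows from the strong Markov property at the first visit to $j$. Reversing paths gives
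$$\pi_xG^k(x,j)=\pi_j\,\mathbb E^*_j\sum_{n\ge0}\mathbb 1\{X_n=x\}\prod_{i=0}^{n-1}\big(1-k(X_i)\big)^+ .$$
By the strong Markov property at the first visit to $x$, and by (ii), the expectation is at most $g_x(k)$.

(iv) Let $P_k=P\,\mathrm{diag}(1-k)$. Then $\mu=k\mu+(1-k)\mu\le k\mu+\nu+\mu P_k$. Iterate, using $P_k^n\to0$ and $G^k=\sum_{n\ge0}P_k^n$.

(v) The policy $a/(1+\rho(a)/\eta)$ is feasible. By (i) and monotonicity, its utility is at least $U(a)/(1+\rho(a)/\eta)$. Hence $U(a)\le(1+\rho(a)/\eta)U_{\rm RS}$, and we take expectations. ∎

### B. Proof of Lemma 2

Take a feasible FB policy with utility at least $U_{\rm FB}-\varepsilon/2$. Along a common subsequence of horizons, let $\mu_j(x)$ be the limit of the time averages of $\Pr[X(t)=x,\hat X(t)=j]$. Let $\nu_j$ be the corresponding limit for $\Pr[X(t)=j,\text{ delivery at }t]$.

The event $\{X(t)=x,\hat X(t)=j\}$ requires either $\hat X(t-1)=j$, or $x=j$ and a delivery at $t$. The Markov property then gives the second constraint in (1). The other constraints follow directly from the definitions, and $V$ is at least the utility of the policy.

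The constraints (1) define a convex set, which contains the point $\nu_j=\eta s_j\pi_j$, $\mu_j=\nu_j\mathbb 1_{\{j\}}$. Mixing in this point with a small weight makes every $\nu_j$ positive. ∎

### C. Proof of Lemma 3

Order the states so that $x\succ j$ implies $Y_x\ge Y_j$. Let $\tau_j$ be independent exponential variables of mean one. Call $x$ *selected* if $\tau_x<h_x(x)$ and $\tau_i\ge h_i(x)$ for all $i\succ x$. Put
$$\bar a(x)=\frac{\theta_x}{R_x}\mathbb 1\{\tau_x<h_x(x)\}\le s_x .$$
Let $a=\bar a$ on the selected states and $a=0$ elsewhere. Since $\pi_x\mathbb E\,\bar a(x)\le\theta_x\nu_x$, we have $\mathbb E\rho(a)\le\eta$.

Suppose that $j$ is selected, and let $\tilde\mu=(\mu_j-\tau_j\pi)^+$. Because $\pi P=\pi$, we still have $\tilde\mu\le\tilde\mu P+\nu_j\mathbb 1_{\{j\}}$. Every selected $x\prec j$ has $\tilde\mu(x)=0$, and $a(j)\tilde\mu(j)\le\nu_j$. Lemma 1(iii) and (iv) therefore give
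$$g_j(a)\ge\frac{\pi_j\big(h_j(j)-\tau_j\big)}{2\nu_j+\sum_{x\succ j}\bar a(x)\mu_j(x)}. \tag{9}$$

Condition on $\tau_i\ge h_i(j)$ for all $i\succ j$. This only increases those thresholds stochastically. The denominator of (9) is independent of $\tau_j$, and its conditional mean is at most $\nu_j(2+\xi_j)$, where
$$\xi_j=\frac1{\nu_j}\sum_{x\succ j}\theta_x\nu_xh_j(x).$$
The conditioning event has probability $\exp(-\sum_{i\succ j}h_i(j))$. Also, $\mathbb E(y-\tau_j)^+\ge e^{-y}y^2/2$ for $y\ge0$, and $\sum_ih_i(j)\le1$. By Jensen's inequality,
$$\mathbb E\big[w_j\pi_ja(j)g_j(a)\big]\ge\frac{\theta_jV_j}{2e(2+\xi_j)} .$$

The ordering of the states gives
$$\sum_j\theta_jV_j\xi_j=\sum_x\theta_x\nu_x\sum_{j\prec x}\theta_jY_jh_j(x)\le\sum_x\theta_xV_x .$$
A second use of Jensen's inequality yields $\mathbb E\,U(a)\ge\sum_j\theta_jV_j/(6e)$. The claim follows from Lemma 1(v), since $12e<33$. ∎

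### D. Proof of Lemma 4

Put $\delta=1/B$. For each class $A$, let $\Omega_A=\{x:h_A(x)>\delta/2\}$ and $O_A=\mathcal X\setminus\Omega_A$. We first show that every heavy $j\in A$ satisfies
$$g_j(a^A+\mathbb 1_{O_A})\ge\frac\delta4\,g_j(a^A). \tag{10}$$

Write $k=a^A$ and $h=h_A$. Summing the second constraint of (1) over $A$ gives $h\le P^*h+k$. Since $h\le1$, it follows that
$$h\le2k+(1-k)P^*h .$$
Run the reversed chain from $j$. In each step $n\ge0$, stop it if it is in $O_A$, and otherwise kill it with probability $k(X_n)$. The process ends almost surely. Let $p$ be the probability that it ends by killing. Iterating the last inequality gives $\delta\le h(j)\le2p+\delta/2$, so $p\ge\delta/4$.

A single loop from $j$ ends the process with probability $1/g_j(k+\mathbb 1_{O_A})$. It ends the process by killing with probability at most $1/g_j(k)$. Hence $p\le g_j(k+\mathbb 1_{O_A})/g_j(k)$, which proves (10).

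Now activate each class independently with probability $\delta/4$. Set $a(x)=\nu_x/\pi_x$ if $x$ belongs to an active class and lies in $\Omega_{A'}$ for no other active class $A'$. Set $a(x)=0$ otherwise. This policy is always feasible.

Each state lies in fewer than $2/\delta$ of the sets $\Omega_A$. Thus every state $j$ in a class $A$ has $a(j)>0$ with probability at least $\delta/8$. In that event $a\le a^A$ on $\Omega_A$, so $g_j(a)\ge g_j(a^A+\mathbb 1_{O_A})$. By (10),
$$U_{\rm RS}\ge\mathbb E\,U(a)\ge\frac{\delta^2}{32}\sum_{j\in H}u_j .\qquad∎$$

### E. Proof of Lemma 5

An *epoch* of a non-root node starts when the walk enters it from its parent, and ends when the walk moves back. Its *visits* are the slots spent at the node itself. Their number is geometric with mean $n$. A non-leaf epoch contains $L$ child epochs on average.

A *cycle* runs from one slot at the root to the next. It contains $L^{\ell-1}$ epochs of depth $\ell$ on average. The *reward* in slot $t$ is $w_{X(t)}\mathbb 1\{\hat X(t)=X(t)\}$. Cycle lengths are independent and identically distributed, and do not depend on the policy. It therefore suffices to bound the expected reward of a cycle, conditionally on any history before it.

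*1) With feedback.* Attempt in every non-root slot, with one exception: after a delivery at a node, stay silent until the epoch of that node ends. A delivery at depth $\ell$ then earns at least $nL^{1-\ell}$ in expectation.

Call an epoch *free* if it does not start during a silence. The expected number of attempts at the visits of a free epoch is
$$q=\frac1{1-(1-s)(1-1/n)}\ge\frac n{1+1/L}.$$
A free epoch has a delivery at one of its visits with probability $sq$. If it is not a leaf epoch, it contains $q(1-s)L/n$ free child epochs on average. Since $sL\le1/16$, the expected reward of depth $\ell$ in a cycle is at least
$$\frac nL(1-s)^{\ell-1}(1+1/L)^{-\ell}\ge\frac nL\cdot\frac{15}{16e}\ge\frac n{3L}.$$
A cycle therefore earns at least $n/3$.

*2) Without feedback.* Fix any NF policy. We first bound three small contributions to the expected reward of a cycle.

- The root contributes at most $1\le n/(2L)$.
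- Rewards earned in the slot of delivery contribute at most $snm_\ell\le n/(2L^2)$ per depth.
- A sample delivered before an epoch starts can earn a reward at its visits only if it belongs to the node entered. This has probability at most $L^{-2}$, so such samples contribute at most $n/L^2$ per depth.

These contributions total at most $2n/L$.

All other rewards come from a sample delivered at an earlier visit of the same epoch $E$. Define
$$D(E)=\sum_{v<t\text{ visits of }E}s\,\alpha(v)(1-s)^{\#\{\text{attempts strictly between }v\text{ and }t\}} .$$
The attempts do not depend on the channel. Thus, given the source and the private randomness, each summand is the probability that the sample of slot $v$ is held just before slot $t$. The state at visit $t$ is a fresh uniform draw. Hence the expected remaining reward of an epoch of depth $\ell$ is at most $L^{1-\ell}\,\mathbb ED(E)$.

An epoch has at most $n^2$ pairs of visits on average, so the leaves contribute at most $sn^2=n/L$ per cycle.

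Now let $E$ be a non-leaf epoch. Its child epochs divide its visits into *gaps*. There are $L+1$ gaps on average, and given the past, the length of each is geometric with mean $n/(L+1)$.

Let $K(E)$ be the number of attempts during $E$, including those at descendants. For a visit $t$, let $K_t$ be this count up to and including slot $t$. Let $K'_t=K(E')$ for the latest child epoch $E'$ of $E$ before $t$, with $K'_t=0$ if there is none. Then $K'_t\le K_t$. Define
$$\psi(K)=\#\{i\in\{0,\dots,6\}:K\ge(n/L)L^{i/2}\}.$$
Call a visit *good* if $\psi(K_t)>\psi(K'_t)$, and let $J(E)$ be the number of good visits.

*Good visits are rare.* Let $\sum_{(\ell)}$ denote a sum over the epochs of depth $\ell$ in the cycle, and put $p_\ell=L^{1-\ell}\,\mathbb E\sum_{(\ell)}\psi(K(E))\in[0,7]$. An epoch ends after each visit with probability $1/n$, and each child epoch is followed by a gap. Therefore
$$\mathbb E\sum_t\psi(K_t)=n\,\mathbb E\,\psi(K(E)),\qquad\mathbb E\sum_t\psi(K'_t)=\frac n{L+1}\,\mathbb E\sum_{E'}\psi(K(E')).$$
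Subtracting and summing over the depths gives
$$\sum_{\ell<L}L^{1-\ell}\,\mathbb E\sum_{(\ell)}J(E)\le n\sum_{\ell<L}\Big(p_\ell-\frac L{L+1}p_{\ell+1}\Big)\le14n. \tag{11}$$

*Bounding $D(E)$ by good visits.* Call a child epoch $E'$ *loud* if $\psi(K(E'))=7$, which means $K(E')\ge nL^2=L/s$. Call it *exceptional* if $\psi(K(E'))\in\{1,\dots,6\}$ and the running count of $E$ at the end of $E'$ has the same value of $\psi$. For each of these six values there are at most $\sqrt L$ exceptional child epochs.

Let $F$ be the total length of the gaps that follow exceptional child epochs. By Minkowski's inequality,
$$\mathbb EF^2\le(6\sqrt L)^2\cdot2(n/L)^2=72n^2/L .$$

We split the pairs $(v,t)$ in $D(E)$ into three groups.

- Pairs with $\psi(K_v)=0$ involve fewer than $n/L$ attempts $v$, each followed by at most $n$ visits on average. They contribute at most $sn^2/L$.
- Pairs separated by a loud child epoch contribute at most $sn^2e^{-L}\le sn^2/L$.
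- In every other pair, both visits have $\psi(K_\cdot)\ge1$, and they lie in the same one of the runs into which the loud child epochs cut $E$.

A visit $t$ with $\psi(K_t)\ge1$ is good, or lies in a gap following an exceptional child epoch, or lies in the first gap of its run. Hence the third group has at most
$$\frac32\Big(J(E)^2+F^2+\sum_{\rm gaps}(\text{length})^2\Big)$$
pairs. The last sum has mean at most $2n^2/L$. Whether a visit is good is known at that visit, and on average $n$ visits remain, including the current one. This gives $\mathbb EJ(E)^2\le2n\,\mathbb EJ(E)$. Using $sn=1/L$, we obtain
$$\mathbb ED(E)\le\frac{113n}{L^2}+\frac3L\,\mathbb EJ(E).$$

By (11), the non-leaf epochs contribute at most $(113+42)n/L$ per cycle. With the earlier terms, a cycle earns at most $158n/L$. Comparing this with $n/3$ proves the lemma. ∎

### F. Proof of Lemma 6

Take a feasible NF policy with positive utility greater than $U_{\rm NF}-\varepsilon$. Choose a horizon $T$ over which its average expected reward $u$ is positive and at least $U_{\rm NF}-\varepsilon$, and its average sampling rate $\eta_T$ is at most $2\eta$. Put $c=u/\eta_T$.

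Let $\mathcal F_t$ be generated by the private randomness and $X(1),\dots,X(t)$. Put $\sigma_t=s_{X(t)}\alpha(t)$. Since there is no feedback, $\sigma_t$ is $\mathcal F_t$-measurable, and $\beta_t(j)=\Pr[\hat X(t)=j\mid\mathcal F_t]$ satisfies
$$\beta_t(j)=(1-\sigma_t)\beta_{t-1}(j)+\sigma_t\mathbb 1\{X(t)=j\},\qquad\beta_0=0.$$
Let $r_t=w_{X(t)}\beta_t(X(t))$ and $y_t=r_t+c\,\alpha(t)$. Then $\mathbb E\sum_{t\le T}r_t=Tu$ and $\mathbb E\sum_{t\le T}y_t=2Tu$.

*1) A potential.* Let $Z_0=0$, and define
$$Z_t=(1-\sigma_t)Z_{t-1}+y_t,\qquad Q_t=\sum_j\frac{w_j\beta_t(j)^2}{2s_j},\qquad A_t=\sum_j\frac{\beta_t(j)}{s_j}.$$
The recursion for $\beta_t$ gives $A_t=(1-\sigma_t)A_{t-1}+\alpha(t)$. Since $(b+s_j)^2-b^2\le2s_j(b+s_j)$, it also gives $Q_t\le(1-\sigma_t)Q_{t-1}+r_t$. By induction, $Q_t+cA_t\le Z_t$.

*2) Phases.* Cut $\{1,\dots,T\}$ into consecutive *blocks*. A block ends as soon as the sum of $\sigma_t$ over it reaches $1$, or at time $T$. This sum is thus less than $2$. For $t$ in a block starting at $t_0$, let
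$$Z'_t=Z_{t_0-1}+\sum_{v=t_0}^ty_v\ \ge Z_t .$$
When $Z'_t>0$, the *level* of slot $t$ is $M_t=\lceil\log_2Z'_t\rceil$. The remaining slots precede the first attempt and have $r_t=0$. The level is $\mathcal F_t$-measurable. It takes finitely many values, because $c\le Z'_t\le T(w_{\max}+c)$ from the first attempt on.

A *phase* $I=[t_1,t_2]$ is a maximal interval of constant level $m$ within a block. Write $\lambda(I)=2^m$. By construction,
$$Q_{t_1-1}+cA_{t_1-1}+\sum_{t\in I}y_t\le Z'_{t_2}\le\lambda(I). \tag{12}$$

Over each block except possibly the last, $\prod(1-\sigma_t)\le1/e$. Hence the values $Z_{t_0-1}$, summed over all blocks, total at most $(1-1/e)^{-1}\sum_ty_t\le1.6\sum_ty_t$. Within a block the levels increase, so the values $\lambda(I)$ sum to at most four times the final value of $Z'$. It follows that
$$\mathbb E\sum_I\lambda(I)\le4\cdot2.6\cdot2Tu\le21Tu. \tag{13}$$

*3) Restarting each phase.* Let $t\in I=[t_1,t_2]$ and $j=X(t)$. Suppose that $j$ is visited $i$ times in $[t_1,t]$, with attempts at $i'$ of these visits. Put $d_j=\beta_{t_1-1}(j)$ and
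$$b_t=\min\{s_ji,\ d_j+s_ji'\}.$$
Let $\delta_t$ be the increase of this quantity since the previous visit to $j$ in $I$, with $\delta_t=b_t$ at the first visit. Then $\delta_t$ is $\mathcal F_t$-measurable and $0\le\delta_t\le s_{X(t)}$. Moreover, using (12) for the second bound,
$$\sum_{t\in I}\delta_t\le\sum_jd_j+\sum_{t\in I}\sigma_t\le3,\qquad\sum_{t\in I}\frac{\delta_t}{s_{X(t)}}\le A_{t_1-1}+\sum_{t\in I}\alpha(t)\le\frac{\lambda(I)}c. \tag{14}$$

Let $r'_t=\min\{r_t,\,43w_jb_t\}$. Since $\beta_t(j)\le d_j+s_ji'$, we can have $r'_t<r_t$ only when $b_t=s_ji$. Consequently $r_t-r'_t\le w_j(d_j-42s_ji)^+$. Summing over $i\ge1$ and over $j$ gives
$$\sum_{t\in I}(r_t-r'_t)\le Q_{t_1-1}/42\le\lambda(I)/42. \tag{15}$$

*4) Averaging.* Let $T\phi_m$ be the expected number of phases of level $m$. With sums over the slots of level $m$, define
$$\mu_m(x)=\frac1T\mathbb E\sum_t\mathbb 1\{X(t)=x\},\quad\nu_m(x)=\frac1T\mathbb E\sum_t\delta_t\mathbb 1\{X(t)=x\},\quad V_m=\frac1T\mathbb E\sum_tr'_t .$$

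Part (a), and the first and last claims of (b), follow from stationarity, (13), (14), and $21u/c\le42\eta$.

A slot of level $m$ either starts a phase or follows a slot of level $m$. The Markov property therefore gives $|(\mu_m-\mu_mP)^+|\le\phi_m$. Since $|\mu_mP|=|\mu_m|$, the middle claim of (b) follows.

The bound $\sum_mV_m\ge u/2$ follows from (13) and (15). For the rest of (c), the Markov property at time $t$ gives
$$T\sum_jw_j\nu_m(j)g_j(k)=\mathbb E\sum_{t:M_t=m}w_{X(t)}\delta_t\sum_{v\ge t}\mathbb 1\{X(v)=X(t)\}\prod_{t<v'\le v}\big(1-k(X(v'))\big)^+ .$$
Keep only the terms in which $v$ lies in the phase $I$ of $t$. Each product is then at least $(1-k_I)^+$, where $k_I=\sum_{v\in I}k(X(v))$. For fixed $v$, the corresponding $\delta_t$ sum to $b_v$. After multiplication by $43$, a phase $I$ of level $m$ thus contributes at least
$$(1-k_I)^+\sum_{v\in I}r'_v\ge\sum_{v\in I}r'_v-2^mk_I,$$
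where we used (12). Summing over these phases and taking expectations proves (c). ∎

### G. Proof of Theorem 2

Take the data of Lemma 6. Let $h_m=\mu_m/\pi$, and define
$$a_m=\frac{\nu_m}{\mu_m},\qquad q_m=\frac{(\mu_mP-\mu_m)^+}{\mu_mP},$$
with $0/0=0$. Then $a_m(x)\le s_x$, and
$$h_m\ge(1-q_m)P^*h_m,\qquad\langle q_m,\mu_m\rangle\le\phi_m. \tag{16}$$

*1) Leaving the region of a level.* Fix $m$ and $j$ with $h_m(j)>0$, and let $O=\{x:h_m(x)\le h_m(j)/2\}$. We claim that, for every $k\ge0$,
$$g_j(k+\mathbb 1_O)\ge\tfrac12\,g_j(k+q_m). \tag{17}$$

By (16), $h_m(X_n)\prod_{i=0}^{n-1}(1-q_m(X_i))$ is a supermartingale for the reversed chain. Stop it at $j$. This shows that a reversed chain arriving in $O$ is killed by $q_m$ before reaching $j$ with probability at least $1/2$.

For a reversed loop from $j$, let $p'$ be the probability that it is killed by $k$ before any visit to $O$. Let $p''$ be the probability that it arrives in $O$ without having been killed by $k$. Then $1/g_j(k+\mathbb 1_O)=p'+p''$. Killing by $k+q_m$ dominates independent killings by $k$ and $q_m$, so $1/g_j(k+q_m)\ge p'+p''/2$. This proves (17).

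*2) The random RS policy.* Let $\tau_m$ be independent exponential variables of mean one. Level $m$ *claims* $x$ if $h_m(x)>\tau_m$. Set $a(x)=a_m(x)$ for the highest level $m$ that claims $x$, and $a(x)=0$ if no level does. Level $m$ claims $x$ with probability at most $h_m(x)$. Hence $\mathbb E\rho(a)\le42\eta$ by Lemma 6(a). Define
$$k_m(x)=a_m(x)+q_m(x)+\sum_{l>m}a_l(x)\mathbb 1\{h_l(x)>\tau_l\}.$$

For $h_m(j)>0$, consider the event that $\tau_m\le h_m(j)/2$ and $\tau_l\ge h_l(j)$ for all $l>m$. Its probability is at least $h_m(j)/(2e)$, because $\sum_lh_l(j)\le1$. For fixed $j$, these events are disjoint.

On this event $a(j)=a_m(j)$, and level $m$ claims every state outside $O$. Therefore $a\le(k_m-q_m)+\mathbb 1_O$, and (17) gives $g_j(a)\ge g_j(k_m)/2$. The vector $k_m$ depends only on the thresholds $\tau_l$ with $l>m$. Conditioning on the event increases them stochastically, so it cannot decrease the mean of $g_j(k_m)$. We conclude that
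$$\mathbb E\,U(a)\ge\frac1{4e}\sum_m\mathbb E\sum_jw_j\nu_m(j)g_j(k_m). \tag{18}$$

*3) The loss from overwriting.* By (16) and Lemma 6(b),
$$\mathbb E\langle k_m,\mu_m\rangle\le4\phi_m+\sum_{l>m}\langle h_m,\nu_l\rangle .$$
Since $\sum_{m<l}2^mh_m\le2^{l-1}$, it follows that
$$\sum_m2^m\,\mathbb E\langle k_m,\mu_m\rangle\le\frac{11}2\sum_m2^m\phi_m\le\frac{231}2u .$$

In (18), use $g_j(k_m)\ge g_j(k_m/462)/462$ from Lemma 1(ii), and then apply Lemma 6(c) with $k=k_m/462$. This gives
$$\mathbb E\,U(a)\ge\frac1{4e\cdot462\cdot43}\Big(\frac u2-\frac u4\Big).$$
Lemma 1(v) gives $\mathbb E\,U(a)\le43\,U_{\rm RS}$. Hence
$$u\le16e\cdot462\cdot43^2\,U_{\rm RS}\le4\cdot10^7\,U_{\rm RS},$$
and letting $\varepsilon\to0$ completes the proof. ∎
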